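# Portfolio choice for survival when the distribution of returns is unknown: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Roy's (1995) discrete-time model, an agent withdraws a fixed amount every period and divides his remaining wealth between a risk-less asset and a risky asset with i.i.d. returns, so as to avoid ruin. We ask what he loses if he knows only that the risky return has a continuous density whose support is a given compact interval. We let initial wealth rise to the level at which the risk-less asset alone ensures survival. In this limit a single history-dependent policy achieves, for each such density, a ruin probability of at most $R^{1/3-o(1)}$, where $R$ is the least ruin probability of an agent who knows the density. The constant $1/3$ cannot be improved. If the worst fraction $1/r$ of the risky returns is known to have a mean above the gross risk-less return $r$, the best constant is $1/2$.

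*Keywords:* Survival; Ruin; Dynamic portfolio choice; Unknown distribution; Learning

## 1. Introduction

An agent who must meet a subsistence requirement forever cannot always play safe. If the interest on his wealth falls short of the requirement, the risk-less asset leads to certain ruin, and he has to take risks. Majumdar and Radner (1991) and Browne (1997) studied this problem in continuous time. Roy (1995) developed the discrete-time theory and showed that a stationary policy maximizes the probability of survival.

Roy's agent knows the distribution of returns, yet the explicit portfolio rules in that paper never use this knowledge. A sufficiently poor agent should hold only the risky asset. An agent at or above a certain *safe level* can hold only the risk-less asset. These rules, and the wealth levels at which they apply, depend on the distribution only through its support. Just below the safe level, no optimal rule is identified. How well can an agent do there without knowing the distribution?

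One might expect him to lose very little. His shortfall from the safe level is small, so he has many periods in which to observe returns. However, the shortfall compounds while he watches. Moreover, an informed agent is ruined only rarely, so even a rare misleading sample matters for the comparison.

We show that the loss is described by a constant that does not depend on the parameters of the model. As wealth rises to the safe level, the informed agent's ruin probability tends to zero with an exponent that depends on the density of returns. There is one policy that secures a third of this exponent for every admissible density, and no policy secures a larger fraction. For assets that satisfy an explicit condition on the lower tail of returns, the best fraction is one half.

Several lines of earlier work are related. For a known distribution, power laws near the safe level are explicit in continuous time (Young, 2004), and Lundberg-type exponents for controlled ruin problems were studied by Gaier et al. (2003) and Schäl (2005). Our informed exponent is of this type and serves only as a benchmark. Uncertainty about the model has been treated with a prior (Karatzas, 1997) and with a penalized worst case (Bayraktar and Zhang, 2015). Henkes et al. (2026) use large deviations to choose a capital buffer from data. Our criterion, the fraction of the informed exponent that can be secured for all distributions at once, comes from the work of Feder and Merhav (2002) on hypothesis testing.

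The closest work known to us is that of Riou et al. (2022) on bandits with a risk of ruin. Their Pareto-optimal ruin exponents are averages over the $K$ arms, which secure at most the fraction $1/K$ of the best arm's exponent in the worst case. Our agent observes the return every period, but he chooses from a continuum of stakes and does not know even the right order of magnitude. It is therefore not clear in advance that he can secure any positive fraction.

The proofs use two established devices. One is the approachability argument of Blackwell (1956), in its exponential-weights form (Cesa-Bianchi and Lugosi, 2006). The other is the use of geometric means of densities, as in Chernoff (1952). The main new steps are an inequality that controls all stakes and all densities simultaneously (Proposition 3) and the examples which show that its constants are exact (Proposition 5).

Our results concern exponents as wealth approaches the safe level. The guarantees hold for each density, and we do not claim that the convergence is uniform over densities.

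Section 2 sets up the problem, Section 3 explains and states the results, and Section 4 proves them.

## 2. The model

Fix a subsistence level $c>0$ and numbers $0<a<r<b<\infty$ with $r>1$. In period $t$ the agent has wealth $W_t$. He consumes $c$ and puts a fraction $\alpha_t\in[0,1]$ of the remainder in a risky asset with gross return $\rho_t$. The rest earns the gross return $r$, so that

$$W_{t+1}=(\alpha_t\rho_t+(1-\alpha_t)r)(W_t-c).$$

He is ruined if $W_t<c$ for some $t$. Let $\mathcal G$ be the set of continuous probability densities on $[a,b]$ whose support is $[a,b]$. We retain Roy's assumption on returns.

**Assumption 1.** The returns $\rho_t$ are i.i.d. with a density $g\in\mathcal G$.

As in Roy (1995), a policy $\pi$ chooses $\alpha_t$ as a Borel function of the history, which includes $W_0$ and all past returns. Let $R_g(w,\pi)$ be the probability of ruin from $W_0=w$, and let

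$$R_g^*(w)=\inf_\pi R_g(w,\pi).$$

Thus $1-R_g^*$ is Roy's value function. Put $A=cb/(b-1)$ and $B=cr/(r-1)$. By Theorem 1(ii) of Roy (1995), $0<R_g^*(w)<1$ on $(A,B)$ and $R^*_g(w)=0$ for $w\ge B$. We call $B$ the safe level.

A policy $\pi$ *secures the fraction* $\kappa$ on a class $\mathcal H\subseteq\mathcal G$ if

$$\liminf_{w\uparrow B}\frac{\log R_g(w,\pi)}{\log R_g^*(w)}\ge\kappa\qquad\text{for every } g\in\mathcal H. \tag{1}$$

The policy may depend on $a,b,r,c$ and $\mathcal H$, but not on $g$.

## 3. Main results

Let $X_t=B-W_t$ be the shortfall, and let $\theta_t=\alpha_t(W_t-c)$ be the amount held in the risky asset. Since $B=r(B-c)$,

$$X_{t+1}=rX_t-\theta_t(\rho_t-r). \tag{2}$$

For $u\ge0$ write

$$S_u(\rho)=\max\{1-u(\rho-r),\,0\}.$$

If $X_t>0$ and $\theta_t=ruX_t$, the positive part of $X_{t+1}$ is $rS_u(\rho_t)X_t$. For a finite measure $m$ on $[a,b]$ and $q>0$, define

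$$\Phi(m,q)=\inf_{u\ge0}\ r^q\int S_u^q\,dm. \tag{3}$$

We identify a non-negative function with the measure that has it as density. For each $g\in\mathcal G$, the equation $\Phi(g,p)=1$ has exactly one positive root $p(g)$ (Lemma 1). This root is the informed agent's exponent.

The class

$$\mathcal G_1=\{g\in\mathcal G:\ p(g)>1\}$$

has a simple description. Put $k=r+1/u$ in (3). Then $\Phi(g,1)<1$ if and only if $k-rE(k-\rho)_+>r$ for some $k$. The left-hand side is largest when $k$ is the $1/r$-quantile of $\rho$, where it equals $E[\rho\mid\rho\le k]$. Hence $g\in\mathcal G_1$ exactly when the worst fraction $1/r$ of the returns has a mean above $r$.

The following informal account explains why a third appears. An agent with shortfall $x$ can let the logarithm of the shortfall rise by about $\log(1/x)$ before he is ruined. He can spend this allowance in three ways.

First, he can keep his stakes small and spend it on interest. This is right if large gains are likely. Second, he can spend it on losses from stakes just large enough to turn an occasional moderate gain into an escape. This is right if losses are extremely rare. Third, he can spend it on losses from much larger stakes, which turn even a tiny gain into an escape. This is right if losses are rare, but not extremely so.

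We construct three densities that call for these three uses and that cannot be told apart reliably enough. The harder fact is that allowing all of $\mathcal G$ makes matters no worse.

The policy that proves this keeps weights on a finite list of candidate densities, and the list is longer when the initial shortfall is smaller. The weights are tempered likelihoods, shifted towards candidates with high target exponents when the shortfall grows. The agent pools the candidates by a weighted *geometric* mean and chooses his stake by (3). When the candidates disagree, this mean has total mass below one. The missing mass measures what the next observation will teach him, and it can make waiting worthwhile.

The results are collected in the following theorem.

**Theorem 1** (The main result). *Under Assumption 1, the following hold for all $c>0$ and $0<a<r<b<\infty$ with $r>1$.*

*(i) For every $g\in\mathcal G$, $\ \log R_g^*(w)/\log(B-w)\to p(g)$ as $w\uparrow B$.*

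*(ii) There is a policy that secures the fraction $1/3$ on $\mathcal G$.*

*(iii) For every $\kappa>1/3$ there are three densities in $\mathcal G$ and a level $w_0<B$ with the following property. For every policy $\pi$ and every $w\in(w_0,B)$, at least one of these densities $g$ satisfies*

$$R_g(w,\pi)>R_g^*(w)^\kappa. \tag{4}$$

*(iv) There is a policy that secures the fraction $1/2$ on $\mathcal G_1$. For every $\kappa>1/2$, the conclusion of (iii) holds with two densities in $\mathcal G_1$.*

## 4. Proofs

The argument has five steps.

1. We record the elementary properties of $\Phi$ (Lemma 1).
2. For finitely many densities, we bound ruin probabilities in terms of geometric means (Propositions 1 and 2). This gives part (i).
3. We prove the central inequality (Lemma 2 and Proposition 3).
4. We construct the policies in parts (ii) and (iv) (Proposition 4).
5. We construct the densities in parts (iii) and (iv) (Lemma 3 and Proposition 5).

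Throughout, $L=\log r>0$ and $\Delta$ is the simplex of probability vectors $\omega=(\omega_1,\dots,\omega_n)$. For functions $f_1,\dots,f_n$ we write $f_\omega=\prod_i f_i^{\omega_i}$.

**Lemma 1.** *(a) Suppose $m([a,r))>0$. Then the infimum in (3) is attained. If $m_k\to m$ weakly and $q_k\to q>0$, then $\Phi(m_k,q_k)\to\Phi(m,q)$.*

*(b) For $g\in\mathcal G$ there is $p(g)\in(0,\infty)$ such that $\Phi(g,q)-1$ has the sign of $q-p(g)$. The function $p$ is continuous on $\mathcal G$ in the supremum norm.*

**Proof.** (a) For some $\epsilon>0$, the measure $m$ and all $m_k$ with $k$ large give mass at least $\epsilon$ to $[a,r-\epsilon)$. On this set $S_u\ge1+u\epsilon$. Comparison with $u=0$ therefore confines all the infima to one compact interval. On this interval the integrals converge uniformly, because $S_u(\rho)^q$ is jointly continuous in $(u,\rho,q)$ for $q>0$.

(b) If $u>1/(b-r)$, then $r^q\int gS_u^q\to\text{Prob}(S_u>0)<1$ as $q\downarrow0$. Also $\Phi(g,q)\ge r^q\int_a^r g\to\infty$ as $q\to\infty$. By continuity, $\Phi(g,p)=1$ for some $p$.

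Let $u$ be a minimizer at any such $p$. The variable $rS_u$ exceeds one on $[a,r]$, so it is not almost surely one. The strict form of Jensen's inequality gives $\Phi(g,q)<1$ for all $q<p$. Hence the root is unique and the signs are as stated. Continuity of $p$ now follows from (a). □

**Proposition 1.** *Let $f_1,\dots,f_n$ be strictly positive continuous functions on $[a,b]$, and let $e=(e_1,\dots,e_n)$ have positive entries. Suppose that*

$$\Phi(f_\omega,\omega\cdot e)<1\qquad\text{for all }\omega\in\Delta. \tag{5}$$

*Then there are a policy $\pi$ and a constant $C$ such that $R_g(w,\pi)\le C(B-w)^{e_i}$ whenever $w<B$, $g\in\mathcal G$ and $g\le f_i$.*

**Proof.** For each $\omega$, (5) gives $u\ge0$ and $\epsilon>0$ with $\int f_\omega\max\{rS_u,\epsilon\}^{\omega\cdot e}<1$. This integral is continuous in $\omega$ and non-decreasing in $\epsilon$. By compactness of $\Delta$, there are $\epsilon,\delta>0$ and a Borel map $\omega\mapsto u(\omega)$ with finitely many values such that

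$$Z(\omega):=\int f_\omega M_\omega^{\,\omega\cdot e}\le \exp(-\delta),\qquad\text{where } M_\omega=\max\{rS_{u(\omega)},\epsilon\}.$$

Define the probability densities $\nu_\omega=f_\omega M_\omega^{\,\omega\cdot e}/Z(\omega)$ and the scores

$$y_i(\omega,\rho)=\log\frac{f_i(\rho)M_\omega(\rho)^{e_i}}{\nu_\omega(\rho)}.$$

The scores are bounded, say $|y_i|\le N$. For every $\rho$ they satisfy $\sum_i\omega_iy_i(\omega,\rho)=\log Z(\omega)\le-\delta$. Put $\eta=\min\{1/N,\delta/N^2\}$. Since $\exp z\le1+z+z^2$ for $|z|\le1$,

$$\sum_i\omega_i\exp(\eta y_i(\omega,\rho))\le1-\eta\delta+\eta^2N^2\le1. \tag{6}$$

Define $\omega^t\in\Delta$ recursively by

$$Y_{i,t}=\sum_{s<t}y_i(\omega^s,\rho_s),\qquad \omega_i^t=\frac{\exp(\eta Y_{i,t})}{\sum_j\exp(\eta Y_{j,t})}.$$

By (6), $\sum_j\exp(\eta Y_{j,t})$ is non-increasing in $t$. Hence, along every sequence of returns,

$$\exp Y_{i,t}\le n^{1/\eta}\qquad\text{for all } i,t. \tag{7}$$

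Let $U_0=B-w$ and $U_{t+1}=U_tM_{\omega^t}(\rho_t)$. Let $\bar u>0$ be an upper bound for $u(\cdot)$, put $x_0=(B-c)/(1+r\bar u)$, and let $\tau$ be the first $t$ with $U_t>x_0$. The policy holds the amount $\theta_t=ru(\omega^t)U_t$ in the risky asset for $t<\tau$, and nothing afterwards.

We check by induction that $X_t\le U_t$ for $t\le\tau$ and that the stakes are feasible. If $X_t\le U_t\le x_0$, then

$$W_t-c\ge B-c-U_t\ge r\bar uU_t\ge\theta_t,$$

and (2) gives $X_{t+1}\le U_{t+1}$. In particular, the agent survives if $\tau=\infty$.

Now suppose $g\le f_i$. On $\{\tau=T\}$, (7) gives

$$\prod_{t<T}g(\rho_t)\le \exp(Y_{i,T})\Big(\frac{U_0}{U_T}\Big)^{e_i}\prod_{t<T}\nu_{\omega^t}(\rho_t)\le n^{1/\eta}\Big(\frac{B-w}{x_0}\Big)^{e_i}\prod_{t<T}\nu_{\omega^t}(\rho_t).$$

The $\nu_{\omega^t}$ are the conditional densities of a probability law on sequences of returns. Integrating over the disjoint events $\{\tau=T\}$ and summing, we obtain $\text{Prob}(\tau<\infty)\le n^{1/\eta}((B-w)/x_0)^{e_i}$. □

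**Proposition 2.** *Let $g_1,\dots,g_n\in\mathcal G$, let $\omega\in\Delta$ have positive entries, and suppose $\Phi(g_\omega,q)>1$. Then for every policy $\pi$ and every $w\in[c,B)$,*

$$\prod_iR_{g_i}(w,\pi)^{\omega_i}\ge\Big(\frac{B-w}{B}\Big)^q. \tag{8}$$

**Proof.** Let $\tau$ be the first $t$ with $W_t\notin[c,B)$, and let $E_t=\{\tau=t,\ W_t<c\}$. Let $Q_t$ be the measure on $[a,b]^t$ with density $\prod_{s<t}g_\omega(\rho_s)$. Its mass is at most one, by Hölder's inequality. Put

$$F_t=\int_{\{\tau>t\}}X_t^q\,dQ_t,\qquad H_t=\int_{E_t}X_t^q\,dQ_t.$$

On $\{\tau>t\}$, the positive part of $X_{t+1}$ is $rS_u(\rho_t)X_t$, where $u=\theta_t/(rX_t)$ is determined by the past. With $\delta=\Phi(g_\omega,q)-1>0$, it follows that $F_{t+1}+H_{t+1}\ge(1+\delta)F_t$. Summing,

$$\sum_{t=1}^TH_t\ge F_0-F_T+\delta\sum_{t<T}F_t.$$

Here $F_T\le B^q$. If $\sum F_t=\infty$, then $\sum H_t=\infty$. Otherwise $F_T\to0$. In either case $\sum H_t\ge F_0=(B-w)^q$.

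On $E_t$ we have $W_t\ge0$, so $H_t\le B^qQ_t(E_t)$. Hölder's inequality on the disjoint union of the sets $E_t$ gives $\sum_tQ_t(E_t)\le\prod_iR_{g_i}(w,\pi)^{\omega_i}$. This proves (8). □

**Corollary 1.** *Part (i) of Theorem 1 holds.*

**Proof.** If $q<p(g)$, then $\Phi(g+\epsilon,q)<1$ for small $\epsilon>0$. Proposition 1 with $n=1$ gives $R_g^*(w)\le C(B-w)^q$. If $q>p(g)$, Proposition 2 gives $R_g^*(w)\ge((B-w)/B)^q$. □

It remains to find out how large the targets $e_i$ in (5) can be. Exponents below one require the following substitute for convexity.

**Lemma 2.** *Let $0<q<p<1$ and $0<s<1$. There are $\beta,\zeta\in[0,1]$ such that, for all $y\ge0$ and with $T=1-s+sy$,*

$$\log(1-\beta+\beta y^p)\ge(p-q)\Big[\log T+\frac\zeta q\Big(\Big(\frac yT\Big)^q-1\Big)\Big]. \tag{9}$$

**Proof.** Put $\delta=p-q$. First suppose $s\le\delta$, and take $\zeta=(s/\delta)^q$. Let $F$ be the right-hand side of (9). We show that $\exp F$ is a concave function of $y^p$.

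For $y>0$, let primes denote derivatives with respect to $\log y$, and put

$$z=sy/T\in(0,1),\qquad x=\zeta(y/T)^q=(z/\delta)^q,\qquad\psi=x+z(1-x).$$

Then $(\log T)'=z$, $z'=z(1-z)$ and $x'=qx(1-z)$. Hence $F'=\delta\psi>0$, and

$$\psi'=z(1-z)(1-x)+qx(1-z)^2,\qquad 1-\psi=(1-z)(1-x).$$

The second derivative of $\exp F$ with respect to $y^p$ has the sign of

$$F''+F'^2-pF'=-\delta\,(p\psi-\psi'-\delta\psi^2).$$

Substitution gives

$$p\psi-\psi'-\delta\psi^2=qz\,[1+x(1-z)]+(1-z)(1-x)(\delta\psi-z). \tag{10}$$

If $z\le\delta$, then $x\le1$ and $\psi\ge x\ge z/\delta$. If $z\ge\delta$, then $x\ge1$ and $\psi\le x\le z/\delta$. In both cases (10) is non-negative, which proves concavity.

Since $F=0$ at $y=1$, the tangent line there gives $\exp F\le1+\beta(y^p-1)$ for some $\beta>0$. By continuity this also holds at $y=0$, where it shows that $\beta<1$.

Now suppose $s>\delta$. Take $\zeta=1$ and the $\beta$ obtained for $s=\delta$. For fixed $y$, the derivative of $\log T+(y/T)^q/q$ with respect to $T$ is $(1-(y/T)^q)/T$. The right-hand side of (9) therefore falls as $T$ moves towards $y$. Raising $s$ moves $T$ towards $y$, so (9) remains true. □

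For a bounded probability density $\mu$ and a strictly positive continuous function $f$, write $D(\mu\|f)=\int\mu\log(\mu/f)$. We do not require $f$ to integrate to one.

**Proposition 3** (The central inequality). *Let $f$ be strictly positive and continuous on $[a,b]$, and suppose $\Phi(f,q)\ge1$. There is a bounded probability density $\mu$ with*

$$D(\mu\|f)\le2qL \tag{11}$$

*such that every strictly positive $g\in\mathcal G$ satisfies*

$$D(\mu\|g)\ge\begin{cases}p(g)L&\text{if }p(g)\ge1,\\ (p(g)-q)L&\text{if }p(g)<1.\end{cases} \tag{12}$$

**Proof.** For $v\ge0$ put $Z_v=\int fS_v^q$ and $\mu_v=fS_v^q/Z_v$. By hypothesis, $Z_v\ge r^{-q}$ for all $v$. The function

$$d(v)=D(\mu_v\|f)=qE_{\mu_v}\log S_v-\log Z_v$$

is continuous, and $d(0)=-\log Z_0\le qL$.

We shall choose $\mu$ using only $f$ and $q$. To verify (12) for a given $g$, write $p=p(g)$ and choose $u$ with $\int g\,(rS_u)^p=1$, as Lemma 1 allows. We use the following consequence of Jensen's inequality:

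$$D(\mu\|g)\ge E_\mu\log h\qquad\text{for bounded } h\ge0\text{ with }\textstyle\int gh\le1. \tag{13}$$

*Case 1: $d(v)<2qL$ for all $v$.* As $v\to\infty$, $\mu_v$ converges uniformly to the density $\mu$ proportional to $f(\rho)(r-\rho)_+^q$. This density satisfies (11). It is supported on $[a,r]$, where $S_u\ge1$. Taking $h=(rS_u)^p$ in (13) gives $D(\mu\|g)\ge pL$.

*Case 2: $d(v)=2qL$ for some $v>0$.* Take $\mu=\mu_v$ and put $\gamma=\log Z_v+qL\ge0$. The equation $d(v)=2qL$ gives (11), and it can be written as

$$E_\mu\log S_v=L+\gamma/q. \tag{14}$$

Suppose first that $u\le v$. Where $S_v>0$, we have $S_u=1-u/v+(u/v)S_v\ge S_v^{u/v}$. Hence $E_\mu\log S_u\ge0$ by (14), and $h=(rS_u)^p$ again gives $D(\mu\|g)\ge pL$.

Suppose next that $u>v$. Put $s=v/u$ and $T=1-s+sS_u$. Then $T\ge S_v$ everywhere, with equality where $S_u>0$. Consequently,

$$E_\mu\log T\ge L+\frac\gamma q,\qquad E_\mu\Big(\frac{S_u}{T}\Big)^q=\frac{Z_u}{Z_v}\ge \exp(-\gamma)\ge1-\gamma. \tag{15}$$

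Since $\int gS_u^p\le1$, every function $h=1-\beta+\beta S_u^p$ with $\beta\in[0,1]$ is allowed in (13).

If $p\ge1$, take $\beta=s$. Convexity gives $h\ge T^p$, so $D(\mu\|g)\ge pL$.

If $q<p<1$, take $\beta$ and $\zeta$ from Lemma 2. By (9) and (15),

$$D(\mu\|g)\ge(p-q)\Big[L+\frac\gamma q-\frac{\zeta\gamma}q\Big]\ge(p-q)L.$$

Finally, if $p<1$ and $p\le q$, then (12) follows from $D(\mu\|g)\ge0$. □

**Proposition 4.** *Let $(\mathcal H,k)$ be either $(\mathcal G,3)$ or $(\mathcal G_1,2)$. There is a policy that secures the fraction $1/k$ on $\mathcal H$.*

**Proof.** Consider all pairs $(f,e)$ in which $f$ is a polynomial with rational coefficients that is strictly positive on $[a,b]$, $e$ is a positive rational, and

$$\hat f:=f\Big/\!\int f\ \in\mathcal H,\qquad ke<p(\hat f)-\frac1L\log\int f. \tag{16}$$

Enumerate them as $(f_i,e_i)$, $i\ge1$.

We claim that the first $n$ pairs satisfy (5), for every $n$. If not, there is $\omega\in\Delta$ such that $\Phi(f_\omega,q)\ge1$ with $q=\sum_i\omega_ie_i$. Let $\mu$ be given by Proposition 3. For either choice of $(\mathcal H,k)$, (12) gives $D(\mu\|\hat f_i)\ge p(\hat f_i)L-(k-2)qL$. Together with (11) and (16), this yields

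$$2qL\ge D(\mu\|f_\omega)=\sum_i\omega_i\Big[D(\mu\|\hat f_i)-\log\int f_i\Big]>kqL-(k-2)qL=2qL.$$

This contradiction proves the claim.

Let $\pi^n$ and $C_n$ be the policy and constant that Proposition 1 provides for the first $n$ pairs. Choose a strictly decreasing sequence $x_n\to0$ with $C_n\le x_n^{-1/n}$. Let $\pi$ follow $\pi^n$ if $x_{n+1}<B-W_0\le x_n$, and let it hold only the risk-less asset for all other values of $W_0$. If $g\le f_i$, $n\ge i$ and $x_{n+1}<B-w\le x_n$, then $R_g(w,\pi)\le(B-w)^{e_i-1/n}$. Therefore

$$\liminf_{w\uparrow B}\frac{\log R_g(w,\pi)}{\log(B-w)}\ge e_i\qquad\text{whenever } g\le f_i. \tag{17}$$

Now fix $g\in\mathcal H$ and a positive rational $e<p(g)/k$. There are polynomials $f>g$ with rational coefficients that converge uniformly to $g$. Along such a sequence $\int f\to1$ and $p(\hat f)\to p(g)$, so (16) eventually holds. Thus the lower limit in (17) is at least $e$. Letting $e\uparrow p(g)/k$ and using Corollary 1, we obtain (1) with $\kappa=1/k$. □

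For the examples, it is convenient to begin with finitely supported measures $m$ for the excess return $z=\rho-r$. For these we put

$$\Phi(m,q)=\inf_{u\ge0}r^q\int(1-uz)_+^q\,dm(z),$$

and we take geometric means point by point. Multiplying all the points by a positive constant does not change $\Phi$. Any finite set of points can therefore be rescaled to lie in $(a-r,b-r)$, after which Lemma 1(a) applies.

The next lemma adds a distribution under which large gains are likely, and then passes to densities.

**Lemma 3.** *Let $m_1,\dots,m_n$ be probability measures with the same finite support, whose least point is $-1$. Let $\omega\in\Delta$ have positive entries, and let $p_1,\dots,p_n,q,t>0$ satisfy*

$$\Phi(m_i,p_i)<1\ \text{ for all } i,\qquad\Phi(m_\omega,q)>r^t.$$

*Let $\kappa>q/(t+\sum_i\omega_ip_i)$. Then there are $w_0<B$ and $g_0,\dots,g_n\in\mathcal G$, with $p(g_0)>1$ and $p(g_i)>p_i$ for $i\ge1$, such that for every $\pi$ and every $w\in(w_0,B)$ some $g_i$ satisfies (4).*

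**Proof.** Choose $t'\in(0,t)$ with $\kappa(t'+\sum_i\omega_ip_i)>q$. Choose $H>0$ above the common support and so large that $[r(1+1/H)]^{t'}<r^t$. Let $\delta_H$ be the unit mass at $H$. For $\sigma\in(0,1)$ put

$$m_0=(1-r^{-t/\sigma})\delta_H+r^{-t/\sigma}m_1,\qquad p_0=t'/\sigma,\qquad\omega'=(\sigma,(1-\sigma)\omega).$$

Taking $u=1/H$ gives $\Phi(m_0,p_0)\le r^{-t/\sigma}[r(1+1/H)]^{t'/\sigma}<1$. The new geometric mean is $m_{\omega'}=r^{-t}m_1^\sigma m_\omega^{1-\sigma}$, which tends to $r^{-t}m_\omega$ as $\sigma\downarrow0$. We can therefore fix $\sigma$ so small that

$$p_0>1,\qquad\Phi(m_{\omega'},q)>1,\qquad\kappa\sum_{i=0}^n\omega_i'p_i>q. \tag{18}$$

Rescale the points $z_j$, including $H$, into $(a-r,b-r)$. For small $\epsilon>0$, let $k_j$ be continuous probability densities on $[a,b]$ with disjoint supports within $\epsilon$ of $r+z_j$. Put

$$g_i=(1-\epsilon)\sum_jm_i(\{z_j\})k_j+\frac{\epsilon}{b-a}\ \in\mathcal G.$$

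Then $g_{\omega'}\ge(1-\epsilon)\sum_jm_{\omega'}(\{z_j\})k_j$. By Lemma 1, for small $\epsilon$ we have $p(g_i)>p_i$ for $0\le i\le n$, and $\Phi(g_{\omega'},q)>1$.

If (4) fails for every $g_i$ at some $(w,\pi)$, then Proposition 2 and Corollary 1 give

$$\Big(\frac{B-w}B\Big)^q\le\prod_iR_{g_i}^*(w)^{\kappa\omega_i'}=(B-w)^{\kappa\sum_i\omega_i'p(g_i)+o(1)}.$$

This inequality does not involve $\pi$. By (18), it is false for all $w$ close enough to $B$. □

**Proposition 5.** *Part (iii) and the second statement of part (iv) of Theorem 1 hold.*

**Proof.** *Two densities.* Let $\kappa>1/2$ and choose $q\in(1,2\kappa)$. For $z_1\in(0,1)$, let $m_1$ have mass $z_1/(4r)$ at $-1$ and its remaining mass at $z_1$. Taking $u=1/z_1$ gives $\Phi(m_1,1)\le1/2$.

Fix $\epsilon\in(0,1)$ with $r^q(1-\epsilon)^q>r$. The integral $\int(1-uz)_+^q\,dm_1$ is at least $(1-z_1)(1-\epsilon)^q$ for $u\le\epsilon/z_1$. It is at least $\epsilon^qz_1^{1-q}/(4r)$ for $u\ge\epsilon/z_1$. Hence $\Phi(m_1,q)>r$ for small $z_1$. Lemma 3, with $n=1$ and $p_1=t=1$, gives the required two densities in $\mathcal G_1$.

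*Three densities.* Let $\kappa>1/3$ and choose $\epsilon\in(0,1)$ with

$$\kappa>\frac{1+\epsilon}{2+(1-\epsilon)^2}. \tag{19}$$

Fix positive constants $\ell,\Lambda,v$, in this order, such that

$$\ell=\epsilon L/2,\qquad\Lambda>\ell+L/\epsilon,\qquad\ell e^{\epsilon v}>\ell+\Lambda+2.$$

We now let $t\downarrow0$. Put $z_1=e^{-v/t}$ and $z_2=t^{1/t}$, so that $z_1\to0$ and $z_2/z_1\to0$. Define two probability measures by the following masses.

| | at $-1$ | at $z_1$ | at $z_2$ |
|---|---|---|---|
| $m_1$ | $\ell t$ | $\Lambda t$ | remainder |
| $m_2$ | $\ell te^{-v/\epsilon}$ | $\Lambda t$ | remainder |

Take

$$\omega=(1-\epsilon,\epsilon),\qquad p_1=(1-\epsilon)t,\qquad p_2=t/\epsilon,\qquad q=(1+\epsilon)t.$$

The choice $u=1/z_2$ gives

$$\Phi(m_1,p_1)\le\ell t\,(2r/z_2)^{p_1}=(2r)^{p_1}\ell t^\epsilon\to0.$$

The choice $u=1/z_1$ gives

$$\Phi(m_2,p_2)\le r^{t/\epsilon}\big(1-\Lambda t+2^{t/\epsilon}\ell t\big)=1-(\Lambda-\ell-L/\epsilon)t+O(t^2).$$

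Both are less than one for small $t$.

The measure $m_\omega$ has mass $\ell te^{-v}$ at $-1$, mass $\Lambda t$ at $z_1$, and mass at least $1-(\ell+\Lambda)t$ at $z_2$. We bound $J(u)=\int(1-uz)_+^q\,dm_\omega$ on three ranges.

For $u\le1/(2z_1)$, the points $z_1$ and $z_2$ give

$$J(u)\ge2^{-q}\Lambda t+\big(1-(\ell+\Lambda)t\big)(1-z_2/z_1)^q=1-\ell t+o(t).$$

For $1/(2z_1)\le u\le1/(2z_2)$, the points $-1$ and $z_2$ give

$$J(u)\ge2^{-q}\big[\ell te^{\epsilon v}+1-(\ell+\Lambda)t\big]\ge2^{-2t}(1+2t),$$

which is at least one for small $t$.

For $u\ge1/(2z_2)$, the point $-1$ gives

$$J(u)\ge2^{-q}\ell e^{-v}t^{-\epsilon}\to\infty.$$

Thus $\inf_uJ(u)\ge1-\ell t+o(t)$, whereas $r^{t-q}=1-2\ell t+O(t^2)$. Hence $\Phi(m_\omega,q)>r^t$ for small $t$.

Finally, $t+\omega_1p_1+\omega_2p_2=[2+(1-\epsilon)^2]t$. By (19), Lemma 3 applies with $n=2$ and gives the required three densities. □

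Corollary 1 and Propositions 4 and 5 together prove Theorem 1.
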